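# A SHORT PROOF OF THE RELAXATION FORMULA FOR SOME SHAPE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the formula of Buttazzo, Dal Maso, Garroni, and Malusa for the relaxation of the problem

$$\min_A\Big\{\int_A j(x,u_A)\,d\lambda\ :\ A\text{ open}\subseteq\Omega,\ \ m\le\lambda(A)\le M,\ \ Lu_A=f\text{ in }A,\ \ u_A\in H^1_0(A)\Big\}.$$

The hypotheses are those of the original theorem. The set $\Omega\subseteq\mathbf R^n$, $n\ge2$, is bounded and open, $L$ is a possibly nonsymmetric elliptic operator in divergence form with bounded measurable coefficients, $f\in H^{-1}(\Omega)$, $\lambda$ is a bounded nonnegative measure which does not charge sets of capacity zero, and $0<M\le\lambda(\Omega)$. The functional $u\mapsto\int_\Omega j(x,u)\,d\lambda$ is finite and sequentially weakly continuous on $H^1_0(\Omega)$. No homogenization or density theorem is used. The approximating domains are built from superlevel sets of potentials, on which the Dirichlet problem with right-hand side $1$ is solved by truncation.

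## 0. Introduction

Optimal design problems with a Dirichlet condition on the unknown boundary often have no solution. Their minimizing sequences converge, in the sense of $\gamma^L$-convergence, to measures $\mu$ of a class $\mathcal M_0(\Omega)$, and the state equation becomes $Lu_\mu+\mu u_\mu=f$ (see [8], [3]). In [4] Buttazzo, Dal Maso, Garroni, and Malusa considered the cost

$$J(A)=\begin{cases}\displaystyle\int_A j(x,u_A)\,d\lambda, & \text{if }\lambda(A)\in T,\\[2mm] +\infty, & \text{otherwise,}\end{cases}\tag{0.1}$$

where $T=[m,M]\subseteq[0,\lambda(\Omega)]$ and $M>0$. Under the hypotheses recalled in Theorem 3.1 below, they proved that its lower semicontinuous envelope is

$$\overline J(\mu)=\int_{A_\mu}j(x,u_\mu)\,d\lambda+\inf\Big\{\int_{B\setminus A_\mu}j(x,0)\,d\lambda\ :\ B\text{ Borel},\ A_\mu\subseteq B\subseteq\Omega,\ \lambda(B)\in T\Big\}.\tag{0.2}$$

Here $A_\mu=\{w_\mu>0\}$, and $w_\mu$ is the state corresponding to $f=1$.

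The hard part is to approximate $\mu$ by open sets of prescribed $\lambda$-measure. In [4] this rests on a refinement of the density theorem of Dal Maso and Mosco [8], in which the holes must be $\lambda$-negligible ([4], Proposition 1.10). The refinement is obtained by indicating how to modify the homogenization construction of [1], and the nonsymmetric case is referred to a further paper. Constructions of this kind go back to [5] and require holes of calibrated capacity (see also [7]). The proof in [4] also needs a representation of $\lambda$ by means of measures of $H^{-1}(\Omega)$, a reduction to open sets $B$, and a separate capacitary argument when $\lambda(A_\mu)=M$. We know of no other proof in this generality. For the Laplacian, the relaxation of the Lebesgue measure is deduced from the density theorem in [2], Proposition 3.3.

In this paper we prove (0.2) without any of these tools. The idea is to choose the solution first and the domain afterwards. We have $Lw_\mu=1-\nu$ for a nonnegative measure $\nu$. We replace $\nu$ by finitely many masses, each spread over a very small ball, and call $z$ the corresponding solution in $\Omega$. Then $z$ is close to $w_\mu$ in $L^1(\Omega)$, and $z\le0$ on the balls. Consequently, for $t\geq0$,

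$$(z-t)^+\ \text{ is exactly the solution of }\ Lw=1\ \text{ in }\{z>t\},\quad w\in H^1_0(\{z>t\}).$$

There is thus no limit equation to identify. The missing $\lambda$-measure is supplied by thin slices of $\{z<t\}$, which hardly affect the solution. Apart from general functional analysis and measure theory, we use only the basic properties of capacity and the De Giorgi–Nash–Moser estimates.

Several ingredients are borrowed. Lemma 1.1 is known from [6], and its proof, included for completeness, follows the truncation and duality methods of [6] and [9]. The lower bound is a condensed form of Section 2 of [4]. Remark 3.2, the use of $\lambda$-negligible hyperplanes, and the idea of gaining measure by removing a small ball also come from [4]. The potentials of small balls are the averaged Green functions of [11]. Taking level sets of potentials of finitely many masses is a classical device, familiar from Hilbert's lemniscate theorem ([13], Section 5.5). We have not seen it applied to relaxed Dirichlet problems.

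The plan is the following:

– Section 1 contains the notation, the classical results we need, and three lemmas;

– Section 2 gives the lower bound;

– in Section 3 we construct the approximating sets and prove (0.2).

## 1. Preliminaries

Throughout, $\Omega$ is a bounded open subset of $\mathbf R^n$, $n\ge2$, and all sets are understood to be subsets of $\Omega$. We write $|E|$ for the Lebesgue measure, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $B(y,r)$ for open balls.

Each function of $H^1_0(\Omega)$ is identified with a quasi continuous Borel representative, which is the continuous one if there is one. We use the following standard facts on capacity (see [14], [12], and the summary in [9], Section 2).

– Inequalities between functions of $H^1_0(\Omega)$ which hold a.e. also hold quasi everywhere (q.e.). A strongly convergent sequence in $H^1_0(\Omega)$ has a subsequence which converges q.e.

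– If $A$ is open, $H^1_0(A)$ consists of the functions of $H^1_0(\Omega)$ which vanish q.e. outside $A$.

– A nonnegative $\nu\in H^{-1}(\Omega)$ is a Radon measure. Every $v\in H^1_0(\Omega)$ is $\nu$-integrable, and $\langle\nu,v\rangle=\int v\,d\nu$.

– Points have capacity zero. Thus no estimate $|\varphi(y)|\le C\|D\varphi\|_2$ holds for all $\varphi\in C_0^\infty(\Omega)$, whatever $y\in\Omega$ is.

Let $Lu=-\operatorname{div}(aDu)$, where the matrix $a$ has entries in $L^\infty(\Omega)$ and satisfies $a\xi\cdot\xi\ge\alpha|\xi|^2$ with $\alpha>0$. The operator $L^*$ corresponds to the transposed matrix. Both are isomorphisms of $H^1_0(\Omega)$ onto $H^{-1}(\Omega)$, and both have the following properties ([10], Theorems 8.16, 8.24, and 8.18).

**(E1)** The functions $L^{-1}\phi$ with $\|\phi\|_\infty\le1$ are uniformly bounded in $\Omega$ and equicontinuous on its compact subsets.

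**(E2)** There is a constant $C$ such that, if $v\in H^1_0(\Omega)$, $v\ge0$, $Lv\ge0$, and $B(y,4r)\subseteq\Omega$, then the mean value of $v$ on $B(y,r)$ is at most $C\operatorname{ess\,inf}_{B(y,r)}v$.

As in [4], $\mathcal M_0(\Omega)$ is the class of nonnegative Borel measures which vanish on sets of capacity zero and are outer regular with respect to quasi open sets. (The latter property will play no role.) For $\mu\in\mathcal M_0(\Omega)$ and $f\in H^{-1}(\Omega)$, the Lax–Milgram lemma gives a unique $u=R_\mu f\in H^1_0(\Omega)\cap L^2_\mu(\Omega)$ such that

$$\langle Lu,v\rangle+\int uv\,d\mu=\langle f,v\rangle\qquad\forall v\in H^1_0(\Omega)\cap L^2_\mu(\Omega).\tag{1.1}$$

Replacing $L$ by $L^*$ we obtain $R^*_\mu$. Directly from (1.1),

$$\alpha\|DR_\mu f\|_2\le\|f\|_{H^{-1}(\Omega)},\qquad\langle\phi,R_\mu f\rangle=\langle f,R^*_\mu\phi\rangle.\tag{1.2}$$

We set $w_\mu=R_\mu1$ and $A_\mu=\{w_\mu>0\}$. Testing (1.1) with $u^-$ shows that $f\ge0$ implies $R_\mu f\ge0$. Hence $w_\mu\ge0$ and $|R_\mu f|\le\|f\|_\infty w_\mu$ for bounded $f$. Since $L^\infty(\Omega)$ is dense in $H^{-1}(\Omega)$, it follows that

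$$R_\mu f=0\quad\text{q.e. outside }A_\mu\qquad\forall f\in H^{-1}(\Omega).\tag{1.3}$$

An open set $A$ corresponds to the measure $\mu_A$ defined by $\mu_A(E)=0$ if $E\setminus A$ has capacity zero, and $\mu_A(E)=+\infty$ otherwise. Then $R_{\mu_A}f$ is the solution in $H^1_0(A)$ of $Lu=f$ in $A$. We write $w_A$ for $w_{\mu_A}$, so that $w_\Omega=L^{-1}1$. We also put $w^*_\Omega=(L^*)^{-1}1$.

A sequence $\{\mu_h\}$ *$\gamma^L$-converges* to $\mu$ if $w_{\mu_h}\rightharpoonup w_\mu$ in $H^1_0(\Omega)$. By (1.2) and Rellich's theorem this is the same as $\|w_{\mu_h}-w_\mu\|_1\to0$. The *relaxation* $\overline J$ of a functional $J$ on open sets is the greatest $\gamma^L$-lower semicontinuous functional on $\mathcal M_0(\Omega)$ with $\overline J(\mu_A)\le J(A)$ for all open $A$. As the convergence comes from a pseudodistance,

$$\overline J(\mu)=\inf\Big\{\liminf_{h\to\infty}J(A_h)\ :\ A_h\text{ open},\ \|w_{A_h}-w_\mu\|_1\to0\Big\}.\tag{1.4}$$

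**Lemma 1.1.** *(a) $Lw_\mu\le1$ for every $\mu\in\mathcal M_0(\Omega)$.*

*(b) If $\{\mu_h\}$ $\gamma^L$-converges to $\mu$, then $R_{\mu_h}f\rightharpoonup R_\mu f$ in $H^1_0(\Omega)$ for every $f\in H^{-1}(\Omega)$.*

*Proof.* Write $w=w_\mu$.

(a) Let $0\le\varphi\in H^1_0(\Omega)$. The test function $\varphi_k=\min\{\varphi,kw\}$ gives

$$\int\varphi\,dx\ \ge\ \langle Lw,\varphi_k\rangle\ \ge\int_{\{\varphi<kw\}}aDw\cdot D\varphi\,dx .$$

Since $Dw=0$ a.e. on $\{w=0\}$, the last integral tends to $\langle Lw,\varphi\rangle$ as $k\to\infty$.

(b) Fix $\phi\in L^\infty(\Omega)$. By (a), applied to $L$ and $L^*$, we have $0\le w_\mu\le w_\Omega$ and $|R^*_\mu\phi|\le\|\phi\|_\infty w_\Omega^*$ for every $\mu$. By (E1) these functions are bounded uniformly in $\mu$. Let $v=R^*_\mu\phi$ and $\varphi\in C^\infty_0(\Omega)$. Test the equation for $v$ with $w\varphi$ and the equation for $w$ with $v\varphi$, and subtract. The terms containing $\mu$ cancel, and we get

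$$\int\big(w\,aD\varphi\cdot Dv-v\,aDw\cdot D\varphi+v\varphi\big)\,dx=\int\phi\,w\varphi\,dx .\tag{1.5}$$

The same identity holds for the pairs $(w_{\mu_h},R^*_{\mu_h}\phi)$. By Rellich's theorem it holds for $(w,\tilde v)$, where $\tilde v$ is any weak cluster point of $\{R^*_{\mu_h}\phi\}$ in $H^1_0(\Omega)$.

Thus $\psi=\tilde v-v$ satisfies (1.5) with right-hand side zero. Since $w$ and $\psi$ are bounded, by density we may take $\varphi=\psi$. Using (a) we obtain

$$0=\int w\,aD\psi\cdot D\psi\,dx-\frac12\langle Lw,\psi^2\rangle+\int\psi^2\,dx\ \ge\ \frac12\int\psi^2\,dx .$$

Hence $R^*_{\mu_h}\phi\rightharpoonup R^*_\mu\phi$ for every bounded $\phi$, and (b) follows from (1.2). □

From now on $\lambda$ is a fixed bounded measure in $\mathcal M_0(\Omega)$. Sets of capacity zero are $\lambda$-negligible, so the choice of the representative of $w_\mu$ has no effect on (0.2).

**Lemma 1.2.** *If $v_h\rightharpoonup v$ in $H^1_0(\Omega)$, then $v_h\to v$ in $\lambda$-measure.*

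*Proof.* The functions $\psi_h=\min\{|v_h-v|,1\}$ tend weakly to $0$ in $H^1_0(\Omega)$. Suppose that $\int\psi_h\,d\lambda\ge\varepsilon>0$ along a subsequence. By Mazur's lemma, suitable convex combinations of its terms tend to $0$ strongly and q.e., hence $\lambda$-a.e. They take values in $[0,1]$ and have integral at least $\varepsilon$, which contradicts the dominated convergence theorem. □

**Lemma 1.3.** *(a) There is a unit vector $e$ such that $\lambda(\{x\cdot e=s\})=0$ for every $s\in\mathbf R$.*

*(b) If $E\subseteq F$ are Borel sets and $\lambda(E)\le c\le\lambda(F)$, there is a Borel set $C$ with $E\subseteq C\subseteq F$ and $\lambda(C)=c$. If $E$ and $F$ are open, $C$ can be taken open.*

*Proof.* Since $\lambda$ has no atoms, $x\ne y$ for $(\lambda\otimes\lambda)$-a.e. pair $(x,y)$. For such a pair, $(x-y)\cdot e\neq0$ for almost every $e$ on the unit sphere. By Fubini's theorem there is $e$ such that $\{(x,y):x\cdot e=y\cdot e\}$ is $(\lambda\otimes\lambda)$-negligible, which gives (a).

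By (a), the measure of $E\cup(F\cap\{x\cdot e<s\})$ is a continuous function of $s$. It takes the values $\lambda(E)$ and $\lambda(F)$, and (b) follows. □

## 2. Lower Semicontinuity

Given $g\in L^1_\lambda(\Omega)$ and $T=[m,M]\subseteq[0,\lambda(\Omega)]$, we set

$$G(\mu)=\inf\Big\{\int_Bg\,d\lambda\ :\ B\text{ Borel},\ A_\mu\subseteq B,\ \lambda(B)\in T\Big\},\tag{2.1}$$

where $\inf\emptyset=+\infty$.

**Proposition 2.1.** *Let $A_h$ be open sets with $\lambda(A_h)\in T$, such that $\{\mu_{A_h}\}$ $\gamma^L$-converges to $\mu$. Then*

$$G(\mu)\le\liminf_{h\to\infty}\int_{A_h}g\,d\lambda .$$

*Proof.* Since $w_{A_h}=0$ q.e. outside $A_h$, for every $t>0$ we have

$$\lambda(A_\mu\setminus A_h)\le\lambda(\{0<w_\mu\le t\})+\lambda(\{|w_{A_h}-w_\mu|>t\}).$$

Letting $h\to\infty$ and then $t\to0$, by Lemma 1.2 we get $\lambda(A_\mu\setminus A_h)\to0$. In particular $\lambda(A_\mu)\le M$.

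By Lemma 1.3 there are Borel sets $B_h$ with $A_\mu\subseteq B_h\subseteq A_\mu\cup A_h$ and $\lambda(B_h)=\max\{\lambda(A_\mu),\lambda(A_h)\}\in T$. As $\lambda(B_h)\ge\lambda(A_h)$,

$$\lambda(A_h\setminus B_h)\le\lambda(B_h\setminus A_h)\le\lambda(A_\mu\setminus A_h)\to0 .$$

By the absolute continuity of the integral, $G(\mu)\le\int_{B_h}g\,d\lambda=\int_{A_h}g\,d\lambda+o(1)$. □

## 3. Relaxation

We can now state the theorem ([4], Theorem 3.1). For a fixed $f$ we write $u_\mu=R_\mu f$ and $u_A=R_{\mu_A}f$.

**Theorem 3.1.** *Let $f\in H^{-1}(\Omega)$, let $\lambda\in\mathcal M_0(\Omega)$ be bounded, and let $T=[m,M]\subseteq[0,\lambda(\Omega)]$ with $M>0$, the case $m=M$ being allowed. Let $j:\Omega\times\mathbf R\to\mathbf R$ be a Borel function such that*

*(i) $j(\cdot,u(\cdot))\in L^1_\lambda(\Omega)$ for all $u\in H^1_0(\Omega)$;*

*(ii) $u\mapsto\int_\Omega j(x,u)\,d\lambda$ is sequentially weakly continuous on $H^1_0(\Omega)$.*

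*Then the relaxation of the functional (0.1) is given by (0.2) for every $\mu\in\mathcal M_0(\Omega)$, where $\inf\emptyset=+\infty$.*

**Remark 3.2.** Put $g(x)=j(x,0)$ and $\Phi(\mu)=\int_\Omega\big(j(x,u_\mu)-g\big)\,d\lambda$. By (ii) and Lemma 1.1(b), $\Phi$ is $\gamma^L$-continuous. By (1.3) the right-hand side of (0.2) equals $\Phi(\mu)+G(\mu)$. Moreover, since $u_A=0$ q.e. outside $A$,

$$J(A)=\Phi(\mu_A)+\int_Ag\,d\lambda\qquad\text{if }\lambda(A)\in T.\tag{3.1}$$

So (1.4) and Proposition 2.1 give $\overline J\ge\Phi+G$, and only the opposite inequality remains to be proved.

For a ball $B(y,r)\subseteq\Omega$, let $\rho_{y,r}$ be its characteristic function divided by its volume. For $c>0$ the function $p=c\,L^{-1}\rho_{y,r}$ is nonnegative, and it is continuous in $\Omega$ by (E1). By (1.2),

$$\|p\|_1=c\int w_\Omega^*\,\rho_{y,r}\,dx\le c\,\|w_\Omega^*\|_\infty .\tag{3.2}$$

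We call $p$ a *peak*, with mass $c$ and base $B(y,r)$, if $p\ge w_\Omega$ on $B(y,r)$. Let $\mathcal Z$ be the set of all functions

$$z=w_\Omega-p_1-\dots-p_N ,$$

where $N\ge0$ and the $p_i$ are peaks.

**Lemma 3.3.** *(a) Given $y\in\Omega$ and $c>0$, the function $c\,L^{-1}\rho_{y,r}$ is a peak for all sufficiently small $r$.*

*(b) If $z\in\mathcal Z$ and $t\ge0$, then $V=\{z>t\}$ is open, it does not meet the bases of the peaks of $z$, and $w_V=(z-t)^+$.*

*Proof.* (a) Let $v_r=L^{-1}\rho_{y,r}$. Then $\|Dv_r\|_2\to\infty$ as $r\to0$. Otherwise $\rho_{y,r}=Lv_r$ would be bounded in $H^{-1}(\Omega)$ along a sequence $r\to0$, and in the limit we would get $|\varphi(y)|\le C\|D\varphi\|_2$ for all $\varphi\in C^\infty_0(\Omega)$. By (E2),

$$C\inf_{B(y,r)}v_r\ \ge\int v_r\,\rho_{y,r}\,dx=\langle Lv_r,v_r\rangle\ge\alpha\|Dv_r\|_2^2\to\infty .$$

Since $w_\Omega$ is bounded, (a) follows.

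(b) The function $z$ is continuous, and $z\le0$ on each base. Hence $V$ is open and disjoint from the bases, so that $Lz=1$ in $V$. The function $(z-t)^+\in H^1_0(\Omega)$ vanishes outside $V$, so it belongs to $H^1_0(V)$. In $V$ it differs from $z$ by a constant. Therefore it is $w_V$. □

**Lemma 3.4.** *For every $\mu\in\mathcal M_0(\Omega)$ there is a sequence $\{z_h\}$ in $\mathcal Z$ which converges to $w_\mu$ in $L^1(\Omega)$.*

*Proof.* By Lemma 1.1(a), $\nu=1-Lw_\mu$ is a nonnegative measure of $H^{-1}(\Omega)$. Let $\mathcal V$ be the set of the functions $v=(L^*)^{-1}\phi$ with $\|\phi\|_\infty\le1$. They all satisfy $|v|\le w_\Omega^*$, and $w_\Omega^*$ is $\nu$-integrable.

Given $\varepsilon>0$, choose a compact set $K\subseteq\Omega$ with $\int_{\Omega\setminus K}w^*_\Omega\,d\nu\le\varepsilon$. By (E1) there is $\delta>0$, smaller than the distance of $K$ from $\partial\Omega$, such that

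$$\nu(K)\operatorname*{osc}_{B(y,\delta)}v\le\varepsilon\qquad\forall v\in\mathcal V,\quad\forall y\in K.$$

Split $K$ into finitely many disjoint Borel sets $Q_i\subseteq B(y_i,\delta)$, with $y_i\in K$, and discard those with $\nu(Q_i)=0$. By Lemma 3.3(a) there are peaks $p_i$ with mass $\nu(Q_i)$ and base $B(y_i,r_i)$, where $r_i<\delta$.

Let $z=w_\Omega-\sum_ip_i$. Then $L(z-w_\mu)=\nu-\sum_i\nu(Q_i)\rho_{y_i,r_i}$. For $\|\phi\|_\infty\le1$ and $v=(L^*)^{-1}\phi$ we obtain

$$\int\phi\,(z-w_\mu)\,dx=\int_{\Omega\setminus K}v\,d\nu+\sum_i\int_{Q_i}\Big(v-\int v\,\rho_{y_i,r_i}\,dx\Big)\,d\nu\ \le\ 2\varepsilon .$$

Taking the supremum over $\phi$ gives $\|z-w_\mu\|_1\le2\varepsilon$. □

These two lemmas already prove the density of open sets in $\mathcal M_0(\Omega)$, since $w_{\{z_h>0\}}=z_h^+\to w_\mu$ in $L^1(\Omega)$. We now take the constraint into account.

**Proposition 3.5.** *Let $\mu\in\mathcal M_0(\Omega)$, and let $B\supseteq A_\mu$ be a Borel set with $\lambda(B)>0$. For every $\varepsilon>0$ there is an open set $A$ such that*

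$$\lambda(A)=\lambda(B),\qquad\lambda(A\setminus B)<2\varepsilon,\qquad\|w_A-w_\mu\|_1<3\varepsilon .$$

*Proof.* We first find a superlevel set whose measure is less than $\lambda(B)$, and then we add slices to it.

*Step 1.* Choose $y\in\Omega$ in the support of the restriction of $\lambda$ to $B$. By (3.2) and Lemma 3.3(a) there is a peak $p$, with base $B(y,r)$, such that $\|p\|_1<\varepsilon$. By the choice of $y$, the number $\eta=\lambda(B\cap B(y,r))$ is positive.

Let $z_h$ be given by Lemma 3.4, and put $\zeta_h=z_h-p\in\mathcal Z$. Fix $t>0$ such that $t|\Omega|<\varepsilon$ and $\lambda(\{\zeta_h=t\})=0$ for every $h$; the last condition excludes only countably many values. Let $V_h=\{\zeta_h>t\}$. By Lemma 3.3(b), and since $w_\mu\ge0$,

$$\|w_{V_h}-w_\mu\|_1=\|(\zeta_h-t)^+-w_\mu\|_1\le\|z_h-w_\mu\|_1+\|p\|_1+t|\Omega| .$$

The functions $\zeta_h^+=w_{\{\zeta_h>0\}}$ are bounded in $H^1_0(\Omega)$ by (1.2), and they converge to $(w_\mu-p)^+$ in $L^1(\Omega)$. So they converge weakly in $H^1_0(\Omega)$ and, by Lemma 1.2, in $\lambda$-measure. The limit vanishes outside $B$, while $\zeta_h^+>t$ on $V_h$. Hence $\lambda(V_h\setminus B)\to0$.

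We can therefore fix $h$ so that $V=V_h$ satisfies

$$\|w_V-w_\mu\|_1<2\varepsilon,\qquad\lambda(V\setminus B)<\min\{\varepsilon,\eta\}.\tag{3.3}$$

Since $V$ does not meet the base of $p$, we have $\lambda(V)\le\lambda(B)-\eta+\lambda(V\setminus B)<\lambda(B)$.

*Step 2.* Let $U\supseteq B$ be open with $\lambda(U\setminus B)<\varepsilon$. Let $e$ be as in Lemma 1.3, and let $\delta>0$ satisfy $\delta^2|\Omega|<\alpha\varepsilon$. The set

$$W=\{x\in U\ :\ \zeta_h(x)<t,\ \ x\cdot e\notin\delta\mathbf Z\}$$

is open and disjoint from $V$. By the choice of $t$ and $e$, the union $V\cup W$ contains $\lambda$-almost all of $U$. Thus $\lambda(V)<\lambda(B)\le\lambda(V\cup W)$, and Lemma 1.3(b) gives an open set $A$ with $V\subseteq A\subseteq V\cup W$ and $\lambda(A)=\lambda(B)$. Moreover

$$\lambda(A\setminus B)\le\lambda(V\setminus B)+\lambda(U\setminus B)<2\varepsilon .$$

As $A$ is the disjoint union of the open sets $V$ and $A\cap W$, we have $w_A=w_V+v$, where $v=w_{A\cap W}$. The set $W$ avoids a family of parallel hyperplanes at distance $\delta$ from one another. So the one-dimensional Poincaré inequality in the direction $e$ gives $\|v\|_2\le\delta\|Dv\|_2$. Since $\alpha\|Dv\|_2^2\le\langle Lv,v\rangle=\|v\|_1$, we get

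$$\|v\|_1^2\le|\Omega|\,\|v\|_2^2\le\frac{\delta^2|\Omega|}{\alpha}\,\|v\|_1 .$$

Hence $\|v\|_1<\varepsilon$, and (3.3) yields $\|w_A-w_\mu\|_1<3\varepsilon$. □

*Proof of Theorem 3.1.* By Remark 3.2 we have to show that

$$\overline J(\mu)\le\Phi(\mu)+\int_Bg\,d\lambda\tag{3.4}$$

for every Borel set $B\supseteq A_\mu$ with $\lambda(B)\in T$.

Suppose that $\lambda(B)>0$. Proposition 3.5, with $\varepsilon=1/h$, gives open sets $A_h$ such that $\lambda(A_h)=\lambda(B)\in T$, the sequence $\{\mu_{A_h}\}$ $\gamma^L$-converges to $\mu$, and $\lambda(B\setminus A_h)=\lambda(A_h\setminus B)\to0$. By (3.1), $J(A_h)$ tends to the right-hand side of (3.4), so (3.4) follows from (1.4).

If $\lambda(B)=0$, then $m=0$, and Lemma 1.3(b) gives Borel sets $B_k\supseteq B$ with $\lambda(B_k)=M/k\in T$. Since $M>0$, inequality (3.4) holds for each $B_k$. Letting $k\to\infty$ we obtain it for $B$. □

**Remark 3.6.** The hypothesis $M>0$ was used only in the last paragraph. It cannot be dropped for a general $\lambda$ (see [4], Counterexample 3.9).

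## References

[1] A. BRAIDES & A. MALUSA: *Approximation of relaxed Dirichlet problems.* Calculus of Variations, Homogenization and Continuum Mechanics (Marseille, 1993), World Scientific, Singapore (1994).

[2] L. BRIANI, G. BUTTAZZO & S. GUARINO LO BIANCO: *On a reverse Kohler-Jobin inequality.* arXiv:2212.05375.

[3] G. BUTTAZZO & G. DAL MASO: *Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions.* Appl. Math. Optim., **23** (1991), 17–49.

[4] G. BUTTAZZO, G. DAL MASO, A. GARRONI & A. MALUSA: *On the relaxed formulation of some shape optimization problems.* Adv. Math. Sci. Appl., **7** (1997), 1–24.

[5] D. CIORANESCU & F. MURAT: *Un terme étrange venu d'ailleurs.* Nonlinear Partial Differential Equations and their Applications, Collège de France Seminar, Vols. II and III, Pitman, London (1982).

[6] G. DAL MASO & A. GARRONI: *New results on the asymptotic behaviour of Dirichlet problems in perforated domains.* Math. Models Methods Appl. Sci., **4** (1994), 373–407.

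[7] G. DAL MASO & A. MALUSA: *Approximation of relaxed Dirichlet problems by boundary value problems in perforated domains.* Proc. Roy. Soc. Edinburgh Sect. A, **125** (1995), 99–114.

[8] G. DAL MASO & U. MOSCO: *Wiener's criterion and Γ-convergence.* Appl. Math. Optim., **15** (1987), 15–63.

[9] G. DAL MASO & F. MURAT: *Asymptotic behaviour and correctors for linear Dirichlet problems with simultaneously varying operators and domains.* Ann. Inst. H. Poincaré Anal. Non Linéaire, **21** (2004), 445–486.

[10] D. GILBARG & N. S. TRUDINGER: *Elliptic Partial Differential Equations of Second Order.* Second edition, Springer-Verlag, Berlin (1983).

[11] M. GRÜTER & K.-O. WIDMAN: *The Green function for uniformly elliptic equations.* Manuscripta Math., **37** (1982), 303–342.

[12] J. HEINONEN, T. KILPELÄINEN & O. MARTIO: *Nonlinear Potential Theory of Degenerate Elliptic Equations.* Clarendon Press, Oxford (1993).

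[13] T. RANSFORD: *Potential Theory in the Complex Plane.* Cambridge University Press, Cambridge (1995).

[14] W. P. ZIEMER: *Weakly Differentiable Functions.* Springer-Verlag, Berlin (1989).
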